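\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FA}{{}^F\!\!A}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sqri}{sqri}
\DeclareMathOperator{\dist}{dist}

\title{A bidual regularity condition for the maximal monotonicity of bifunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Bo\c t and Grad proved that, under the usual convexity and continuity hypotheses, a monotone bifunction on a closed convex subset $C$ of a Banach space is maximal monotone when $C$ has nonempty strong quasi relative interior. We reach this conclusion, for a larger class of bifunctions, under a strictly weaker condition on the weak$^*$ closure of $C$ in the bidual. The condition is automatic in reflexive spaces. It is necessary and sufficient for several classes of sets, among them all closed convex solid sets and all obstacle sets in $L^1$. We also show that in no nonreflexive space can one dispense with a condition on $C$, even for bifunctions whose modulus of continuity is arbitrarily close to a Lipschitz one.

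\section{Introduction and preliminaries}

Since the work of Blum and Oettli \cite{BO}, one has looked for hypotheses under which the operator attached to a monotone bifunction $F:C\times C\to\R$ is maximal monotone. Let $C$ be closed and convex, and let $F$ vanish on the diagonal, be upper hemicontinuous in its first variable and be convex and lower semicontinuous in the second. In reflexive spaces maximality was proved by Hadjisavvas and Khatibzadeh \cite{HK}; see also \cite{IU,HJM}. Bo\c t and Grad \cite[Theorem 9]{BG} proved it in every Banach space when $\sqri(C)\neq\emptyset$, by means of a criterion of Marques Alves and Svaiter \cite{MS}. They also gave a companion result for concave-convex bifunctions \cite[Theorem 7]{BG}. Later papers treat local boundedness \cite{AH}, a Br\o ndsted--Rockafellar property \cite{BC} and representative functions \cite{BHP}. We know of no work that weakens the condition $\sqri(C)\neq\emptyset$ in these two theorems, or decides whether it can be omitted.

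Our approach is to ask for interiority only in those directions in which $C$ fails to be weakly compact. We require that points of the weak$^*$ closure of $C$ in the bidual can be brought back to the original space by averaging them with other such points, and that a fixed convex function decreases in the process. For separable sets the first half of this requirement turns out to be necessary.

Section 2 contains the maximality theorem, from which the reflexive and the nonreflexive results quoted above both follow. In Section 3 we construct bifunctions whose operator has empty graph. In Section 4 we deduce that our condition is exact for three classes of sets. We do not prove that it is necessary for every closed convex set.

\subsection{Convex sets and the bidual}

Throughout, $X\subseteq X^{**}$ is a real Banach space with closed unit ball $B_X$, and $C\subseteq X$ is nonempty, closed and convex. The closed linear hull of $C-C$ is denoted by $X_C$. We call $C$ \textit{boundedly weakly compact} if $C\cap RB_X$ is weakly compact for all $R>0$.

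Let $U\subseteq X$ be convex. We write $\cone(U)=\bigcup_{t\geq0}tU$, and $\sqri(U)$ is the set of those $x\in U$ for which $\cone(U-x)$ is a closed linear subspace. The support function of $U$ is $\sigma_U$, and the weak$^*$ closure of $U$ in $X^{**}$ is
\[
\wt U=\{u\in X^{**}:\la u,x^*\ra\leq\sigma_U(x^*)\ \ \forall x^*\in X^*\}.
\]
If $U$ is closed, then $\wt U\cap X=U$. If $U$ is also bounded, it is weakly compact exactly when $\wt U\subseteq X$. The biconjugate $\varphi^{**}$ of a continuous convex function $\varphi:X\to\R$ is the largest convex and weak$^*$ lower semicontinuous function on $X^{**}$ that is majorized by $\varphi$ on $X$. Recall that, by Baire's theorem, a closed convex absorbing subset of a Banach space is a neighborhood of $0$.

\begin{lemma}\label{cap}
If $U,V\subseteq X$ are closed and convex and $0\in\sqri(U-V)$, then $\wt U\cap\wt V=\wt{U\cap V}$.
\end{lemma}

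\begin{proof}
By the Attouch--Br\'ezis theorem \cite{AB}, $\sigma_{U\cap V}(x^*)=\min_{y^*}\{\sigma_U(y^*)+\sigma_V(x^*-y^*)\}$ for all $x^*\in X^*$. Hence every $u\in\wt U\cap\wt V$ is majorized by $\sigma_{U\cap V}$. The other inclusion is clear.
\end{proof}

Taking a large ball for $V$, we see that each point of $\wt C$ lies in the weak$^*$ closure of a bounded subset of $C$. In particular,
\begin{equation}\label{bdd}
0\in C\quad\Longrightarrow\quad\wt C\subseteq\cone\big(\wt{C\cap B_X}\big).
\end{equation}

\subsection{Monotone operators}

The graph of $T:X\rightrightarrows X^*$ is denoted by $G(T)$. A pair $(z,z^*)\in X\times X^*$ is \textit{monotonically related} to $T$ if $\la x^*-z^*,x-z\ra\geq0$ for all $(x,x^*)\in G(T)$. The operator is \textit{monotone} if all pairs in its graph have this property, and \textit{maximal monotone} if, in addition, no other pair has it. An operator with empty graph is thus never maximal monotone. By \cite{R1}, the normal cone operator $N_C$, which is the subdifferential of the indicator function of $C$, is maximal monotone.

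\subsection{Admissible bifunctions}

By a \textit{bifunction} we mean a function $F:C\times C\to\R$ with $F(x,x)=0$ for all $x\in C$. It is \textit{monotone} if $F(x,y)+F(y,x)\leq0$ on $C\times C$, and \textit{skew} if equality always holds. Following the notation of \cite{BG}, for $x\in C$ we put
\begin{align*}
A^F(x)&=\{x^*\in X^*:F(x,y)\geq\la x^*,y-x\ra\ \ \forall y\in C\},\\
\FA(x)&=\{x^*\in X^*:F(y,x)+\la x^*,y-x\ra\leq0\ \ \forall y\in C\},
\end{align*}
and both sets are empty for $x\notin C$. A monotone bifunction is \textit{maximal monotone} if $A^F$ is so, and \textit{$BO$-maximal monotone} if $A^F=\FA$. Upper hemicontinuity means upper semicontinuity along segments.

We call $F$ \textit{admissible} if $F(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$ and
\begin{equation}\label{dc}
\sum_{i=1}^m t_iF\Big(x_i,\sum_{j=1}^m t_jx_j\Big)\leq0
\end{equation}
for every convex combination $\sum_jt_jx_j$ of points of $C$. Inequality \eqref{dc} is the diagonal concavity of Zhou and Chen \cite{ZC}. It holds if $F$ is concave in its first variable. It also holds if $F$ is monotone and convex in its second variable, since its left-hand side is then at most $\sum_{i,j}t_it_jF(x_i,x_j)\leq0$. So the bifunctions in both \cite[Theorem 7]{BG} and \cite[Theorem 9]{BG} are admissible. The next statement adapts Minty's classical argument (cf.\ \cite[Lemma 3]{BO}).

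\begin{lemma}\label{minty}
If $F$ is admissible, then $\FA$ is monotone and $G(A^F)\subseteq G(\FA)$. If, moreover, $F(\cdot,y)$ is upper hemicontinuous for all $y\in C$, then $A^F=\FA$.
\end{lemma}

\begin{proof}
For $x,y\in C$ and $t\in(0,1)$ let $x_t=x+t(y-x)$. If $x^*\in\FA(x)$ and $y^*\in\FA(y)$, then
\[
0=2F(x_{1/2},x_{1/2})\leq F(x_{1/2},x)+F(x_{1/2},y)\leq\tfrac12\la x^*-y^*,x-y\ra .
\]
If $x^*\in A^F(x)$, then \eqref{dc} gives $tF(y,x_t)\leq-(1-t)F(x,x_t)\leq-t(1-t)\la x^*,y-x\ra$. Dividing by $t$ and letting $t\downarrow0$, we get $x^*\in\FA(x)$. Finally, if $x^*\in\FA(x)$, then
\[
0\leq(1-t)F(x_t,x)+tF(x_t,y)\leq-t(1-t)\la x^*,y-x\ra+tF(x_t,y),
\]
and under upper hemicontinuity the same passage to the limit gives $x^*\in A^F(x)$.
\end{proof}

\section{Maximality under a bidual condition}

We consider the following regularity condition on $C$. It is invariant under translations.

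\begin{itemize}
\item[$(RC)$] There exist a nonempty bounded closed convex set $D\subseteq C$ and a continuous convex function $\varphi:X\to[0,+\infty)$, vanishing at some point of $C$, such that for each $u\in(\wt C+X_C)\setminus X$ there are $s>0$ and $v\in\wt D$ with
\[
w:=\frac{u+sv}{1+s}\in X\qquad\text{and}\qquad\varphi(w)+s\leq\varphi^{**}(u).
\]
\end{itemize}

The essential step is an existence result. We solve a penalized problem in $X^{**}$ by the Knaster--Kuratowski--Mazurkiewicz (KKM) technique, as is customary for equilibrium problems, and then use $(RC)$ to show that the solution lies in $X$. The Baire argument at the start is familiar from proofs of local boundedness (cf.\ \cite{AH}).

\begin{lemma}\label{key}
Let $(RC)$ hold with $0\in C$ and $\varphi(0)=0$, and let $F$ be admissible. For all $z\in X_C$ and $y_0\in C$ there is $(u,u^*)\in G(\FA)$ such that
\begin{equation}\label{seg}
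\la u^*,u-x\ra\leq\|x-z\|^2-\|u-z\|^2\qquad\forall x\in[z,y_0].
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: the penalty.} Each $F(x,\cdot)$ has a continuous affine minorant on $C$. Hence there is $R>0$ such that $RB_X$ contains $z$, $D$ and the set
\begin{equation}\label{level}
\{x\in C:F(0,x)+\|x-z\|^2\leq\|z\|^2\}.
\end{equation}
For $x\in D$ let
\[
g(x)=\sup\big\{F\big(y,\tfrac{x+y}2\big):y\in C\cap RB_X\big\}.
\]
This function is lower semicontinuous. It is finite, because $F(y,\frac{x+y}2)\leq-F(x,\frac{x+y}2)$ by \eqref{dc}. By Baire's theorem $g$ is bounded above on a nonempty relatively open subset of $D$. As $D$ is bounded, there are $x_0\in D$, $\eta\in(0,1)$ and $L\geq0$ such that
\[
g\leq L\quad\text{on}\quad D':=(1-\eta)x_0+\eta D\subseteq D.
\]
Let $N=\co\{0,x_0,y_0,z\}\subseteq X_C$, fix $M>(8R^2+2L)/\eta$, and define
\[
\varphi_N(x)=\min_{n\in N}\varphi(x-n),\qquad\psi(x)=\|x-z\|^2+M\varphi_N(x).
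\]
The function $\varphi_N$ is convex, vanishes on $N$ and satisfies $0\leq\varphi_N\leq\varphi$. So $\psi$ is convex and continuous on $X$, and $\psi(0)=\|z\|^2$.

\textit{Step 2: a solution in the bidual.} For a finitely supported probability measure $\lambda$ on $C$, with barycenter $b_\lambda$, let
\[
f_\lambda(x)=\sum_y\lambda(\{y\})F(y,x)+\psi(x)-\psi(b_\lambda),\qquad S_\lambda=\{x\in C:f_\lambda(x)\leq0\}.
\]
The sets $S_\lambda$ are closed and convex. Given $\lambda_1,\dots,\lambda_m$ and $t$ in the standard simplex of $\R^m$, put $x(t)=\sum_it_ib_{\lambda_i}$. By \eqref{dc} and the convexity of $\psi$ we have $\sum_it_if_{\lambda_i}(x(t))\leq0$. Thus each $t$ belongs to the closed set $\{t':x(t')\in S_{\lambda_i}\}$ for some $i$ with $t_i>0$. By the KKM lemma these $m$ closed sets have a common point. Hence the family $(S_\lambda)$ has the finite intersection property.

When $\lambda$ is the Dirac measure at $0$, the set $S_\lambda$ is contained in \eqref{level}. Consequently there is a net $(x_\alpha)$ in $C\cap RB_X$, with $(\psi(x_\alpha))$ bounded, that lies eventually in each $S_\lambda$. Choose $n_\alpha\in N$ with $\varphi_N(x_\alpha)=\varphi(x_\alpha-n_\alpha)$. Passing to a subnet, we may assume that $x_\alpha\to u\in\wt C$ weak$^*$, $n_\alpha\to n\in N$ and $\psi(x_\alpha)\to\ell\in\R$. Then $\|u\|\leq R$ and
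\begin{equation}\label{lim}
\ell\geq\|u-z\|^2+M\varphi^{**}(u-n),\qquad\limsup_\alpha F(y,x_\alpha)\leq\psi(y)-\ell\quad\forall y\in C.
\end{equation}

\textit{Step 3: $u$ belongs to $X$.} Suppose it does not. Applying $(RC)$ to $u-n$, we find $s>0$ and $v\in\wt D$ with
\[
w_0:=\frac{u-n+sv}{1+s}\in X,\qquad\varphi(w_0)+s\leq\varphi^{**}(u-n).
\]
Let $r=s/\eta>s$, $v'=(1-\eta)x_0+\eta v\in\wt{D'}$ and
\[
w=\frac{u+rv'}{1+r}=\frac{1+s}{1+r}\,w_0+\frac{n+(r-s)x_0}{1+r}.
\]
Then $w\in\wt C\cap X=C$, $\|w\|\leq R$ and $\|w-u\|\leq2Rr$, so that $\|w-z\|^2-\|u-z\|^2\leq8R^2r$. The last fraction above is a convex combination of $n$, $x_0$ and $0$, hence lies in $N$. Therefore $\varphi_N(w)\leq\varphi(\frac{1+s}{1+r}w_0)\leq\varphi(w_0)$. Together with \eqref{lim} this gives
\begin{equation}\label{drop}
\psi(w)-\ell\leq8R^2r-Ms=(8R^2-M\eta)r.
\end{equation}
Take a net $(v_\beta)$ in $D'$ converging weak$^*$ to $v'$. Along the product of the index sets, the points
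\[
\frac1{1+2r}\Big(x_\alpha+2r\,\frac{v_\beta+w}2\Big)\in C
\]
converge weakly to $w$. The function $F(w,\cdot)$ is convex and weakly lower semicontinuous, and $F(w,\frac{v_\beta+w}2)\leq g(v_\beta)\leq L$. From \eqref{lim} and \eqref{drop} we obtain the contradiction
\[
0=(1+2r)F(w,w)\leq\psi(w)-\ell+2rL\leq(8R^2+2L-M\eta)r<0.
\]

\textit{Step 4: the dual element.} We now know that $x_\alpha\to u$ weakly in $X$, so $u\in S_\lambda$ for all $\lambda$. Hence the convex hull of $\{(y,t)\in C\times\R:t\leq F(y,u)+\psi(u)\}$ does not meet the open convex set $\{(x,t):t>\psi(x)\}$. A closed hyperplane separating them cannot be vertical, since $\psi$ is finite on $X$. So there is a continuous affine function $a$ with
\[
F(\cdot,u)+\psi(u)\leq a\ \text{ on }C,\qquad a\leq\psi\ \text{ on }X.
\]
Necessarily $a(u)=\psi(u)$, that is, $a=\psi(u)-\la u^*,\cdot-u\ra$ for some $u^*\in X^*$. The first inequality says that $u^*\in\FA(u)$. The second yields \eqref{seg}, because $\varphi_N$ vanishes on $[z,y_0]$ and $\psi(u)\geq\|u-z\|^2$.
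\end{proof}

We can now prove the main result. Its first assertion requires no continuity in the first variable.

\begin{theorem}\label{main}
Let $C$ satisfy $(RC)$ and let $F$ be admissible. Then $\FA$ is maximal monotone, and $A^F$ is maximal monotone if and only if $A^F=\FA$. This is the case when $F(\cdot,y)$ is upper hemicontinuous for all $y\in C$.
\end{theorem}

\begin{proof}
After a translation, $0\in C$ and $\varphi(0)=0$. Let $(z,z^*)$ be monotonically related to $\FA$. Replacing $F$ by the admissible bifunction $F(x,y)-\la z^*,y-x\ra$, we may assume that $z^*=0$.

By Lemma \ref{key}, applied with both given points equal to $0$, the graph of $\FA$ is nonempty. The values of $\FA$ are invariant under addition of functionals that vanish on $X_C$. Hence all these functionals vanish at $z$, that is, $z\in X_C$.

Fix $y_0\in C$ and take $(u,u^*)$ from Lemma \ref{key}. With $x=z$ in \eqref{seg} we get $0\leq\la u^*,u-z\ra\leq-\|u-z\|^2$, so $u=z$. With $x=z+t(y_0-z)$ and $t\downarrow0$ we then get $\la u^*,y_0-z\ra\geq0$. Thus
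\[
F(y_0,z)\leq-\la u^*,y_0-z\ra\leq0.
\]
Since $y_0$ was arbitrary, $0\in\FA(z)$. All assertions now follow from Lemma \ref{minty}.
\end{proof}

Here is a special case that can be checked without leaving $X$.

\begin{theorem}\label{section}
Suppose that there is a closed convex set $K\subseteq X$ such that $0\in\sqri(C-K)$ and $C\cap K$ is weakly compact. Then $C$ satisfies $(RC)$, so the conclusions of Theorem \ref{main} hold for every admissible $F$.
\end{theorem}

\begin{proof}
We may assume that $0\in C\cap K$. The closed subspace $Z=\cone(C-K)$ then contains $C$, $K$ and $X_C$. We first show that
\begin{equation}\label{inX}
\wt K\cap(\wt C+Z)\subseteq X.
\end{equation}
Let $k=u+x\in\wt K$ with $u\in\wt C$ and $x\in Z$. Write $\varepsilon x=y-k_0$ with $\varepsilon>0$, $y\in C$ and $k_0\in K$. Then
\[
\frac{\varepsilon k+k_0}{1+\varepsilon}=\frac{\varepsilon u+y}{1+\varepsilon}\in\wt C\cap\wt K,
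\]
and this set is contained in $X$ by Lemma \ref{cap}. This proves \eqref{inX}.

Let $D=C\cap B_X$ and $K_1=K\cap B_X$. The set $D-K_1$ is absorbing in $Z$, so its closure contains $\rho B_Z$ for some $\rho>0$. By Goldstine's theorem, the weak$^*$ compact set $\wt D-\wt{K_1}$ contains $\wt Z\cap\rho B_{X^{**}}$. Put $\varphi=\rho^{-1}\dist(\cdot,K_1)$. Then $\varphi^{**}\geq\rho^{-1}\dist(\cdot,\wt{K_1})$, because the latter function is convex, weak$^*$ lower semicontinuous and majorized by $\varphi$ on $X$.

Given $u\in(\wt C+X_C)\setminus X$, let $k$ be a point of $\wt{K_1}$ nearest to $u$ and let $s=\|u-k\|/\rho$. By \eqref{inX}, $s>0$. Write $(k-u)/s=v-k'$ with $v\in\wt D$ and $k'\in\wt{K_1}$. Then
\[
w=\frac{u+sv}{1+s}=\frac{k+sk'}{1+s}\in\wt{K_1}\cap(\wt C+Z).
\]
By \eqref{inX} again, $w\in K_1$. Hence $\varphi(w)+s=s\leq\varphi^{**}(u)$.
\end{proof}

\begin{remark}\label{cases}
If $\bar x\in\sqri(C)$, take $K=\{\bar x\}$. This recovers \cite[Theorems 7 and 9, Corollary 12]{BG}. If $C$ is boundedly weakly compact, take for $K$ a ball centered in $C$. For reflexive $X$ this recovers \cite[Proposition 3.1]{HK} and \cite[Theorem 10, Corollary 13]{BG}.

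Products of sets of these two kinds are covered as well. They are the counterpart, in our setting, of the results on saddle functions with one reflexive factor \cite{R3} or with partial weak inf-compactness \cite{TZ}. Another example is the positive cone of the $\ell^2$-sum of countably many copies of $C[0,1]$. It has empty strong quasi relative interior and is not boundedly weakly compact, but one can take $K=\{(t_n\one)_n:\sum_nt_n^2\leq1\}$. Further examples appear in Corollary \ref{obstacle}.
\end{remark}

For later comparison we record a case in which nothing is needed from $C$. The argument is the classical one for the sum of a hemicontinuous monotone map and a normal cone (cf.\ \cite{R2}).

\begin{proposition}\label{lip}
If $F$ is admissible and $F(x,\cdot)$ is Lipschitz on $C$ for each $x\in C$, then $\FA$ is maximal monotone.
\end{proposition}

\begin{proof}
Each $F(x,\cdot)$ has a convex Lipschitz extension to $X$, so $\emptyset\neq A^F(x)\subseteq\FA(x)$ for $x\in C$. Let $(z,z^*)$ be monotonically related to $\FA$. Since $\FA(x)+N_C(x)\subseteq\FA(x)$, the pair $(z,0)$ is monotonically related to $N_C$, whence $z\in C$. For $y\in C$, $t\in(0,1)$, $z_t=z+t(y-z)$ and $z_t^*\in\FA(z_t)$ we have
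\[
F(y,z_t)\leq-(1-t)\la z_t^*,y-z\ra\leq-(1-t)\la z^*,y-z\ra.
\]
Letting $t\downarrow0$ gives $z^*\in\FA(z)$.
\end{proof}

\section{Bifunctions whose operator has empty graph}

Let $\mathcal S(C)$ be the class of continuous skew bifunctions on $C$ that are convex in the second variable. They are monotone and concave-convex, so they meet all requirements placed on $F$ in \cite[Theorems 7 and 9]{BG}. We compare $(RC)$ with two further properties of $C$.

\begin{itemize}
\item[$(M)$] Every admissible monotone bifunction on $C$ that is upper hemicontinuous in its first variable is maximal monotone.
\item[$(E)$] $G(A^F)\neq\emptyset$ for every $F\in\mathcal S(C)$.
\end{itemize}

By Theorem \ref{main}, $(RC)\Rightarrow(M)\Rightarrow(E)$. To find sets that fail $(E)$, let $V$ be the space of real null sequences $p=(p_n)_{n\geq0}$ with $\|p\|_V:=\sum_n|p_n-p_{n+1}|<+\infty$. Note that $\|p\|_\infty\leq\|p\|_V$. On $V$ consider the bilinear form
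\[
\Phi(p,q)=p_0q_0-\sum_{n\geq0}(p_n-p_{n+1})(q_n+q_{n+1}).
\]
In terms of the increments of $p$ and $q$, this is the form of Gossez's skew operator on $\ell^1$ \cite{Go}. Related triangular blocks, with weights, underlie the recent counterexamples to Rockafellar's sum conjecture \cite{Ya,Bo}. Here we compose $\Phi$ with concave truncations at many scales.

The series in $\Phi(p,q)+\Phi(q,p)$ telescopes, and we have
\begin{equation}\label{phi1}
\Phi(p,q)=-\Phi(q,p),\qquad|\Phi(p,q)|\leq3\|p\|_V\|q\|_\infty.
\end{equation}
Moreover, by dominated convergence, for $p,q^m\in V$,
\begin{equation}\label{phi2}
\sup_m\|q^m\|_\infty<+\infty\ \text{ and }\ q^m_n=p_0\ \text{ for }n\leq m\quad\Longrightarrow\quad\lim_m\Phi(p,q^m)=-p_0^2.
\end{equation}
In this section $\omega:[0,+\infty)\to[0,+\infty)$ is any nondecreasing function with $\omega(t)/t\to+\infty$ as $t\downarrow0$.

\begin{lemma}\label{game}
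Let $a_n:X\to\R$, $n\geq1$, be continuous affine functions with $\inf_na_n(x)=0$ for all $x\in C$. Suppose that there is a bounded sequence $(y_m)$ in $C$ with $a_n(y_m)\geq1$ for $n\leq m$. Then there is a bounded $F\in\mathcal S(C)$ with $G(A^F)=\emptyset$. If the $a_n$ have a common Lipschitz constant, one can also arrange that
\begin{equation}\label{mod}
|F(x,y)-F(x',y')|\leq\omega(\|x-x'\|+\|y-y'\|)\qquad\forall x,x',y,y'\in C.
\end{equation}
\end{lemma}

\begin{proof}
Choose numbers $r_k\geq k2^k$, $k\geq1$. For $x\in C$ put
\[
p^k_0(x)=1,\qquad p^k_n(x)=\min\{1,r_ka_1(x),\dots,r_ka_n(x)\}\quad(n\geq1).
\]
These functions are concave and continuous, and they decrease to $0$ as $n\to\infty$. Hence $\|p^k(x)\|_V=1$, and $x\mapsto p^k(x)$ is continuous for $\|\cdot\|_\infty$. Let $F_k(x,y)=\Phi(p^k(x),p^k(y))$. By \eqref{phi1}, $F_k$ is skew and continuous. The coefficients $p^k_n(x)-p^k_{n+1}(x)$ are nonnegative and sum to $1$, so $F_k(x,\cdot)$ is convex and $|F_k|\leq1$. Therefore
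\[
F=\sum_{k\geq1}\frac k{r_k}F_k
\]
is a bounded element of $\mathcal S(C)$.

Suppose that $x^*\in A^F(x)$, and let $R=\sup_m\|y_m-x\|$. Fix $k$ and put $z_m=x+(y_m-x)/r_k\in C$. Since $a_n(x)\geq0$, we have $p^k_n(z_m)=1$ for $n\leq m$. Thus $F_k(x,z_m)\to-1$ by \eqref{phi2}. For $j\neq k$, convexity and \eqref{phi2} give
\[
F_j(x,z_m)\leq F_j(x,y_m)/r_k\to-1/r_k<0.
\]
As the series defining $F$ converges uniformly, we obtain
\[
-\frac{R\|x^*\|}{r_k}\leq\limsup_mF(x,z_m)\leq-\frac k{r_k}.
\]
So $R\|x^*\|\geq k$ for all $k$, which is impossible.

Now let all $a_n$ be Lipschitz with constant $L>0$, and write $t=\|x-x'\|+\|y-y'\|$. The $k$th term of $F$ contributes at most $3k\min\{1/r_k,Lt\}$ to the left-hand side of \eqref{mod}. Take $t_k>0$ with $3kLt\leq2^{-k}\omega(t)$ on $[0,t_k]$, and require in addition that $r_k\geq3k2^k/\omega(t_k)$. The contribution is then at most $2^{-k}\omega(t)$ for every $t$, and \eqref{mod} follows.
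\end{proof}

We deduce that the purely algebraic part of $(RC)$ is necessary. The set $C$ is \textit{weakly Lindel\"of} if each of its covers by weakly open sets has a countable subcover. This holds if $C$ is separable. By \cite{Ta} it also holds if $X$ is weakly compactly generated, for instance if $X=L^1(\mu)$ with $\mu$ $\sigma$-finite.

\begin{theorem}\label{nec}
Let $C$ be weakly Lindel\"of and satisfy $(E)$. Then for each $u\in\wt C$ there are $s>0$ and $v\in\wt C$ with $u+sv\in X$. Equivalently, $X+\cone(\wt C)$ is a linear subspace of $X^{**}$.
\end{theorem}

\begin{proof}
Suppose that the assertion fails for some $u\in\wt C$. Let $x\in C$ and $t\in(0,1)$. Then $x$ lies outside the weak$^*$ closed convex set $tu+(1-t)\wt C$, so there is $x^*\in X^*$ with
\[
\la x^*,x\ra<t\la u,x^*\ra+(1-t)\inf_Cx^*.
\]
In particular the infimum is finite. The affine function $b=x^*-\inf_Cx^*$ is weak$^*$ continuous on $X^{**}$, and $0\leq b(x)<tb(u)$. Hence $a=2b/b(u)$ satisfies
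\[
a\geq0\ \text{ on }C,\qquad a(u)=2,\qquad a(x)<2t.
\]
For fixed $t$, countably many of the weakly open sets $\{a<2t\}$ obtained in this way cover $C$. Collecting the corresponding functions for $t=1/2,1/3,\dots$, we get a sequence $(a_n)$ with $a_n(u)=2$ and $\inf_na_n=0$ on $C$. Since $u$ is in the weak$^*$ closure of a bounded subset of $C$, that subset contains points $y_m$ with $a_n(y_m)\geq1$ for $n\leq m$. Lemma \ref{game} now contradicts $(E)$.
\end{proof}

The next result needs no countability assumption. Its proof uses James's triangular construction \cite{Ja}.

\begin{theorem}\label{hered}
For a nonempty closed convex set $C_0\subseteq X$ the following are equivalent:
\begin{enumerate}
\item[(i)] $C_0$ is boundedly weakly compact;
\item[(ii)] every nonempty closed convex set $C\subseteq C_0$ satisfies $(M)$;
\item[(iii)] $G(A^F)\neq\emptyset$ whenever $C\subseteq C_0$ is nonempty, bounded, closed and convex and $F\in\mathcal S(C)$ satisfies \eqref{mod}.
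\end{enumerate}
\end{theorem}

\begin{proof}
Remark \ref{cases} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. If (i) fails, there are a bounded closed convex set $U\subseteq C_0$ and $u\in\wt U$ with $d:=\dist(u,X)>0$. For a finite dimensional subspace $Y\subseteq X$, the restriction of $u$ to the annihilator of $Y$ has norm $\dist(u,Y)\geq d$. We can therefore choose $a_1,y_1,a_2,y_2,\dots$ in this order, with $a_n\in X^*$ and $y_m\in U$, so that
\[
\|a_n\|\leq3/d,\qquad\la u,a_n\ra=2,\qquad a_n(y_m)=0\ \ (m<n),\qquad a_n(y_m)\geq1\ \ (n\leq m).
\]
On the closed convex hull $C$ of $\{y_m:m\geq1\}$ the functionals $a_n$ are nonnegative and converge pointwise to $0$. By Lemma \ref{game}, (iii) fails.
\end{proof}

\begin{remark}
With $C_0=X$, Theorem \ref{hered} shows that the hypothesis $\sqri(C)\neq\emptyset$ can be deleted from \cite[Theorems 7 and 9]{BG} exactly when $X$ is reflexive. It also shows that the Lipschitz modulus in Proposition \ref{lip} cannot be replaced by any $\omega$ as above, in particular by a H\"older modulus.
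\end{remark}

\section{Classes of sets for which the condition is exact}

We now describe three classes of sets within which $(RC)$, $(M)$ and $(E)$ are equivalent. In the first class they reduce to the condition of \cite{BG}, and in the second to weak compactness. In the third class they reduce to neither.

\begin{theorem}\label{schur}
Let $X$ be separable and let $X^*$ have the Schur property, as is the case for $X=c_0$. If $\cone(C-C)=X$, then each of $(RC)$, $(M)$ and $(E)$ is equivalent to $\inte(C)\neq\emptyset$.
\end{theorem}

\begin{proof}
By Remark \ref{cases}, it suffices to rule out that $(E)$ holds and $\inte(C)=\emptyset$. Assume both, with $0\in C$, and let $D=C\cap B_X$. Since $D-D$ is absorbing, its closure is a neighborhood of $0$ in $X$. So $\wt D-\wt D$ is a neighborhood of $0$ in $X^{**}$.

Let $(d_k)_{k\geq1}$ be dense in $D$ and put $\bar x=\sum_k2^{-k}d_k\in D$. Choose $x_n\notin D$ with $x_n\to\bar x$, and functionals $x_n^*$ of norm one with $\inf_Dx_n^*\geq\la x_n^*,x_n\ra$. We may assume that $x_n^*\to x^*$ weak$^*$. Then $x^*$ attains its minimum over $D$ at $\bar x$, hence at every $d_k$. It is thus constant on $D$, so $x^*=0$.

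It follows that $\la x_n^*,x_n\ra\to0$. By \eqref{bdd}, $\liminf_n\la u,x_n^*\ra\geq0$ for all $u\in\wt C$. For such $u$, Theorem \ref{nec} provides $s>0$ and $v\in\wt C$ with $\la u+sv,x_n^*\ra\to0$, which forces $\la u,x_n^*\ra\to0$. Since $\wt C$ spans $X^{**}$, the sequence $(x_n^*)$ is weakly null. This contradicts the Schur property.
\end{proof}

\begin{theorem}\label{lattice}
Let $X$ be a Banach lattice with order continuous norm, and let $C\subseteq X_+$ be weakly Lindel\"of. Then each of $(RC)$, $(M)$ and $(E)$ holds if and only if $C$ is boundedly weakly compact.
\end{theorem}

\begin{proof}
Such a lattice is an order ideal in its bidual \cite[Theorem 2.4.2]{MN}. If $(E)$ holds and $u\in\wt C$, Theorem \ref{nec} gives $0\leq u\leq u+sv\in X$. Hence $\wt C\subseteq X$. The converse follows from Remark \ref{cases}.
\end{proof}

For example, $(E)$ fails for the positive cones of $c_0$, $\ell^1$ and $L^1[0,1]$, and for the set of probability densities on $[0,1]$.

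From now on $X=L^1(\mu)$ for a $\sigma$-finite measure $\mu$ on a set $\Omega$, and we assume that
\begin{equation}\label{stable}
\one_Ex\in C\qquad\text{for all }x\in C\text{ and all measurable }E\subseteq\Omega.
\end{equation}
This covers all solid closed convex sets and, after a translation, all nonempty sets defined by pointwise lower and upper bounds. Let $D=C\cap B_X$. We call a decreasing sequence $(E_n)_{n\geq1}$ of measurable sets \textit{vanishing} if its intersection is empty, and attach to it the numbers
\[
\beta_\pm=\lim_{n\to\infty}\ \sup_{x\in D}\Big(\pm\int_{E_n}x\,d\mu\Big)\in[0,1].
\]
By \eqref{stable} the suprema decrease with $n$, and
\begin{equation}\label{abs}
\lim_{n\to\infty}\ \sup_{x\in D}\int_{E_n}|x|\,d\mu\leq\beta_++\beta_-.
\end{equation}

\begin{theorem}\label{L1}
Under assumption \eqref{stable}, each of $(RC)$, $(M)$ and $(E)$ is equivalent to the following property:
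\begin{itemize}
\item[$(L)$] there is $\rho>0$ such that every vanishing sequence has either $\beta_+=\beta_-=0$ or $\min\{\beta_+,\beta_-\}\geq\rho$.
\end{itemize}
\end{theorem}

\begin{proof}
$(L)\Rightarrow(RC)$. Let $\varphi=\rho^{-1}\|\cdot\|$ and $u\in(\wt C+X_C)\setminus X$. By the Yosida--Hewitt theorem \cite{YH}, $u=u_a+u_s$ with $u_a\in X$ and $\|u\|=\|u_a\|+\|u_s\|$, and there is a vanishing sequence $(E_n)$ such that $\la u_s,f\ra=\la u_s,f\one_{E_n}\ra$ for all $n$ and all $f\in L^\infty(\mu)$. Here $u_s\neq0$. Put $s=\|u_s\|/\rho$ and $v=-u_s/s$. Then
\[
w=\frac{u+sv}{1+s}=\frac{u_a}{1+s}\in X,\qquad\varphi(w)+s\leq\frac{\|u\|}\rho=\varphi^{**}(u).
\]
It remains to prove that $v\in\wt D$. Since $\sigma_D\geq0$, it is enough to show that $\sigma_D(f)\geq\rho t$ whenever $f\in L^\infty(\mu)$, $t>0$ and $\la v,f\ra>\rho t$.

As $\|v\|=\rho$, one of the sets $\{f>t\}$ and $\{f<-t\}$, call it $P$, satisfies $\la u_s,f\one_P\ra\neq0$. By \eqref{bdd}, some $u'\in\cone(\wt D)$ differs from $u_s$ by an element of $X$. Then
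\[
\la u',f\one_{P\cap E_n}\ra\to\la u_s,f\one_P\ra\neq0.
\]
In view of \eqref{abs}, the vanishing sequence $(P\cap E_n)$ has $\beta_++\beta_->0$, hence $\beta_\pm\geq\rho$. By \eqref{stable}, for each $\varepsilon>0$ there is then $x\in D$ that vanishes outside $P$ and satisfies $fx\geq0$ and $\|x\|\geq\rho-\varepsilon$. Thus $\sigma_D(f)\geq\rho t$.

\smallskip
$(E)\Rightarrow(L)$. Assume that $(E)$ holds and $(L)$ fails. We reach a contradiction in three steps.

\textit{Step 1: there is $\kappa\geq1$ such that $\beta_+\leq\kappa\beta_-$ and $\beta_-\leq\kappa\beta_+$ for all vanishing sequences.} Otherwise, for each $k\geq1$ there are a vanishing sequence $(E^k_n)_n$ and a sign $\varepsilon_k$ such that the numbers $b_k=\beta_{\varepsilon_k}$ and $a_k=\beta_{-\varepsilon_k}$ of this sequence satisfy $b_k>4^ka_k$. For $u\in X^{**}$ let
\[
\xi_k(u)=\lim_n\varepsilon_k\la u,\one_{E^k_n}\ra.
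\]
The limit exists because $\sum_n|\la u,\one_{E^k_n\setminus E^k_{n+1}}\ra|\leq\|u\|$. The functional $\xi_k$ is linear and continuous, vanishes on $X$, and is at least $-a_k$ on $\wt D$.

Choose $x_n\in D$ vanishing outside $E^k_n$ with $\varepsilon_k\int x_n\,d\mu\geq b_k-1/n$. A weak$^*$ cluster point $u_k\in\wt D$ of $(x_n)$ has $\xi_k(u_k)\geq b_k$. Put $u=\sum_k2^{-k}u_k\in\wt D$. By Theorem \ref{nec} and \eqref{bdd}, $u+sv\in X$ for some $s>0$ and $v\in\wt D$. Hence
\[
(2^k-1)a_k<2^{-k}b_k-a_k\leq\xi_k(u)=-s\xi_k(v)\leq sa_k
\]
for all $k$. This is impossible once $2^k-1\geq s$.

\textit{Step 2: a building block.} Let $\gamma=3(2\kappa+5)^2+1$ and $\tau\in(0,1)$. We construct $H_\tau\in\mathcal S(C)$, Lipschitz on bounded sets, with two properties:
\begin{enumerate}
\item[(a)] $|H_\tau(x,y)|\leq\gamma R^2$ whenever $R\geq1$ and $x,y\in C\cap RB_X$;
\item[(b)] for each $x\in C$ with $\|x\|\leq1/\tau$ there is $y\in C$ with
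\[
\|y-x\|\leq2\qquad\text{and}\qquad H_\tau(x,y)+\|y-x\|/\tau\leq-\tau^2/8.
\]
\end{enumerate}
By Step 1 and the failure of $(L)$, there is a vanishing sequence $(E_n)$ for which $\beta:=\beta_+$ satisfies $0<(\kappa+5)\beta\leq\tau^4/16$. By \eqref{abs}, after deleting finitely many of its terms we have
\begin{equation}\label{thin}
\int_{E_1}|x|\,d\mu\leq(\kappa+2)\beta\max\{1,\|x\|\}\qquad\forall x\in C.
\end{equation}
Define a continuous affine map $p:X\to V$ by $p_0(x)=\tau/2$ and $p_n(x)=\beta^{-1}\int_{E_n}x\,d\mu$ for $n\geq1$. Let $d=\dist(\cdot,(1-\tau)C)$ and
\[
H_\tau(x,y)=\Phi(p(x),p(y))+\frac{d(y)-d(x)}\tau.
\]
This bifunction belongs to $\mathcal S(C)$ and is Lipschitz on bounded sets. For $x\in C$ we have $0\leq d(x)\leq\tau\|x\|$ and, by \eqref{thin}, $\|p(x)\|_V\leq(2\kappa+5)\max\{1,\|x\|\}$. So (a) follows from \eqref{phi1}.

To prove (b), use \eqref{stable} to choose nonnegative $e_m\in D$, vanishing outside $E_m$, with $\|e_m\|=\beta/2$. Let $x\in C$ with $\|x\|\leq1/\tau$, and take $x'\in(1-\tau)C$ with $\|x-x'\|\leq d(x)+\beta$. Since $\one_{\Omega\setminus E_1}x'\in(1-\tau)C$, the points
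\[
y_m=\one_{\Omega\setminus E_1}x'+\tau e_m
\]
belong to $C$ and satisfy $d(y_m)\leq\beta$. By \eqref{thin},
\[
\|y_m-x\|\leq\|x'-x\|+\|\one_{E_1}x\|+\beta\leq d(x)+(\kappa+4)\beta/\tau\leq2.
\]
Therefore
\[
H_\tau(x,y_m)+\frac{\|y_m-x\|}\tau\leq\Phi(p(x),p(y_m))+\frac{(\kappa+5)\beta}{\tau^2}\leq\Phi(p(x),p(y_m))+\frac{\tau^2}{16}.
\]
We have $0\leq p_n(y_m)\leq\tau/2$ for all $n$, with $p_n(y_m)=\tau/2$ for $n\leq m$. By \eqref{phi2}, $\Phi(p(x),p(y_m))\to-\tau^2/4$. So $y=y_m$ satisfies (b) for large $m$.

\textit{Step 3: summation.} For $k=1,2,\dots$ we choose first $c_k$ and then $\tau_k$. Take $c_k\in(0,2^{-k}]$ with
\[
c_k\gamma(j+2)^2\leq2^{-k}c_j\tau_j^2/8\qquad\forall j<k.
\]
Let $L_k$ be a Lipschitz constant of $\sum_{j<k}c_jH_{\tau_j}$ on $(C\cap(k+2)B_X)^2$, and take $\tau_k\in(0,1/k)$ with $c_k/\tau_k\geq k+L_k$. By (a), the series $F=\sum_kc_kH_{\tau_k}$ converges uniformly on bounded sets, so $F\in\mathcal S(C)$.

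Given $x\in C$ and an integer $k\geq\max\{1,\|x\|\}$, take $y$ from (b) with $\tau=\tau_k$. Then $\|y\|\leq k+2$. Estimating separately the terms with index below, equal to and above $k$, we get
\[
F(x,y)\leq L_k\|y-x\|-\frac{c_k}{\tau_k}\|y-x\|-\frac{c_k\tau_k^2}8+2^{-k}\frac{c_k\tau_k^2}8<-k\|y-x\|.
\]
So $A^F(x)$ has no element of norm at most $k$. As $k$ can be arbitrarily large, $G(A^F)=\emptyset$, contrary to $(E)$.
\end{proof}

\begin{corollary}\label{obstacle}
Let $a\leq0\leq b$ be measurable functions with extended real values, and let $C=\{x\in L^1(\mu):a\leq x\leq b\}$. Then $C$ satisfies $(M)$ if and only if, for every vanishing sequence $(E_n)$, the function $a$ is integrable on some $E_n$ exactly when $b$ is integrable on some $E_n$. In particular, $(M)$ always holds for $a=-b$.
\end{corollary}

\begin{proof}
Here $\sup_{x\in D}\int_Ex\,d\mu=\min\{1,\int_Eb\,d\mu\}$. Thus $\beta_+=0$ if $b$ is integrable on some $E_n$, and $\beta_+=1$ otherwise. The same holds for $\beta_-$ and $a$. Now apply Theorem \ref{L1}.
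\end{proof}

\begin{remark}
The set $C=\{x\in L^1(\R):|x|\leq1\}$ satisfies $(RC)$ and $(M)$. It is not boundedly weakly compact, and $\sqri(C)=\emptyset$ because its linear hull is a proper dense subspace. By contrast, $\{x\in L^1(\R):0\leq x\leq1\}$ fails even $(E)$, as one sees with $E_n=[n,+\infty)$.
\end{remark}

\begin{remark}
The necessary condition of Theorem \ref{nec} is not sufficient, so a quantitative requirement such as the inequality in $(RC)$ is needed. Indeed, split $\mathbb N$ into infinite sets $N_k$, $k\geq1$, and let
\[
C=\Big\{x\in\ell^1:\sum_{i\in N_k}|x_i|\leq2^{-k}\ \ \forall k\Big\}.
\]
This set is symmetric, so the conclusion of Theorem \ref{nec} holds with $v=-u$ and $s=1$. However, the tails of $N_k$ form a vanishing sequence with $\beta_\pm=2^{-k}$, and $(E)$ fails by Theorem \ref{L1}. We leave open the problem of characterizing $(M)$ for arbitrary closed convex sets, and the question whether $(E)$ always implies $(M)$.
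\end{remark}

\end{document}
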